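# Strict Lexicographic Flow and a Quadratic Parallel Speedup for Comparator Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lexicographic flow with $r$ priority classes is ordinarily computed in $r$ stages. We show that about $\sqrt r$ parallel stages suffice when edges sharing a node have different priorities, the capacities are polynomially bounded integers, and there are no lower bounds. This follows from a general theorem: every comparator circuit of depth $D$ can be evaluated deterministically in parallel time $\tilde O(\sqrt D)$ with polynomially many processors. Consequently, comparator circuits with $s$ gates can be evaluated in parallel time $\tilde O(s^{1/3})$, and the lexicographically first maximal matching of a graph with $m$ edges can be found in parallel time $\tilde O(m^{1/3})$. These results improve the square-root bounds of Mayr and Subramanian.

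## 1 Introduction

In the *lexicographic flow problem* of Kozen [14], the edges of a transportation network are divided into $r$ priority classes. One maximizes the flow on the first class, then on the second subject to the first, and so on. The unit-capacity case is known as *rank-maximal matching* [12]. Kozen shows that encoding the priorities as weights requires exponentially large numbers, and he gives an algorithm that instead treats one class per stage.

In this paper we ask whether the classes must be treated one after another. The question is already nontrivial for *strict* instances, in which edges sharing a node have different priorities. Each stage is then immediate, and the only difficulty is that it must wait for the previous one. With unit capacities, this is the problem of finding the lexicographically first maximal matching. Mayr and Subramanian [15] showed that this problem is equivalent to evaluating circuits of comparators and to versions of the stable marriage problem. These problems are complete for the class CC, which is conjectured not to be contained in NC [5, 10, 15].

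Mayr and Subramanian gave a parallel algorithm for comparator circuits whose running time is about the square root of the number of gates. Feder, Megiddo, and Plotkin [7] obtained a square-root bound for stable matching by an interior point method. To our knowledge, the exponent $1/2$ for circuit size has not been improved since, and no bound $D^{1-\varepsilon}$ has been known for circuits of depth $D$ with polynomially many processors. Greedy matching is known to parallelize well when the priorities are random [2]. For arbitrary priorities, the route through weighted flow and Orlin's algorithm takes a number of shortest path computations about linear in the number of nodes; see [13].

We show that every comparator circuit admits a quadratic speedup: depth $D$ can be evaluated in parallel time $\tilde O(\sqrt D)$. This has three consequences.

- Comparator circuits of size $s$ and any depth can be evaluated in time $\tilde O(s^{1/3})$.
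- A strict lexicographic flow problem with $m$ edges, $r$ classes, integer capacities at most $C$, and no lower bounds can be solved in time $\tilde O(\min\{\sqrt r,(mC)^{1/3}\})$.
- The first $T$ rounds of the deferred acceptance algorithm for stable marriage [8], with strict preferences, can be simulated in time $\tilde O(\sqrt T)$.

The algorithms are deterministic and use polynomially many processors (polynomial in $mC$ in the case of flows). They are not work-efficient. We do not treat ties between adjacent edges or anchored nodes, both of which Kozen allows.

The method is to smooth every comparator at a scale $\sigma$ and to solve the smoothed circuit by a damped Newton iteration. Two facts make this work. The errors due to smoothing accumulate like a random walk, so $\sigma$ can be as large as about $1/\sqrt D$. The error of a Newton step is bounded by a telescoping sum, so about $1/\sigma$ steps suffice.

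Several ingredients are classical. The nonexpansiveness of monotone conservative maps goes back to Crandall and Tartar [6], and the Gumbel identity of Section 3 is standard; see [11]. Damped Newton methods have been used to evaluate recurrent neural networks in parallel [9], and Newton steps confined to an $\ell_\infty$ box have been used for matrix scaling [4]. The unrolling and path-following arguments of Section 5 follow ideas of [5, 15].

Section 2 states the problem and reduces it to comparator circuits. Section 3 proves the two properties of smoothed circuits that we need. Section 4 gives the algorithm, and Section 5 derives the consequences.

## 2 Problem Statement

An instance is a tuple $(U,V,E,c,\pi)$. Here $E\subseteq U\times V$ is a set of $m$ edges from *producers* to *consumers*, $c:U\cup V\to\{1,\dots,C\}$ gives the capacities, and $\pi:E\to\mathbb N$ gives the priorities, of which $r$ are distinct. We assume that no node is isolated.

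A *flow* assigns nonnegative numbers to the edges so that the total at each node is at most its capacity. Two flows are compared by their totals on the highest priority class on which those totals differ. We seek a flow that is maximum in this order.

The instance is *strict* if any two edges with a common endpoint have different priorities.

**Lemma 2.1** *A strict instance has a unique lexicographically maximum flow. It is obtained by taking the edges in order of decreasing priority and giving each the smaller of the remaining capacities of its endpoints.*

*Proof.* No flow gives an edge more than the smaller capacity of its endpoints. The edges of the highest class are pairwise disjoint, so some flow attains this bound on all of them. Every lexicographically maximum flow must therefore do so. Subtract these amounts from the capacities, delete the class, and repeat. □

Throughout, *time* means deterministic parallel time with polynomially many processors, and $\tilde O$ hides factors polylogarithmic in the size of the instance. For flows, this size is taken to be $mC$. The bounds may be read either as PRAM time or as the depth of uniform Boolean circuits of polynomial size.

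### 2.1 Comparator Circuits

A *comparator circuit* acts on $n$ *lines*, each carrying a number. A *comparator* is applied to an ordered pair of lines and replaces their values $(a,b)$ by $(\max(a,b),\min(a,b))$. The circuit is a sequence of comparators, and its *size* is their number.

We use a generous notion of depth. A *sweep* is a sequence of comparators between one line, called the *carrier*, and distinct other lines. The carrier must receive the maximum every time or the minimum every time. A *layer* is a set of sweeps on disjoint sets of lines. A circuit *of depth $D$* is one presented as a sequence of $D$ layers. A single comparator is a sweep, so this includes circuits of depth $D$ in the usual sense.

To *evaluate* a circuit on an input in $\{0,1\}^n$ is to find the value of every line after every layer. Inputs from any ordered set reduce to this case. Thresholding commutes with comparators, and the at most $n$ relevant thresholds can be treated in parallel.

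### 2.2 Circuit Formulation

**Lemma 2.2** *A strict instance reduces in time $\tilde O(1)$ to the evaluation of a comparator circuit of depth $O(r\log^2 2C)$ and size $O(mC\log^2 2C)$.*

*Proof.* Give each node $z$ its own $c(z)$ lines. The lines of producers initially carry 1 and those of consumers carry 0. The remaining capacity of a producer is represented by its number of ones, and that of a consumer by its number of zeros.

For each edge $(u,v)$, in order of decreasing priority, sort the lines of $u$ and $v$ together so that the ones fill the lines of $v$ first. The number of ones that pass from $u$ to $v$ is the smaller of the two remaining capacities. By Lemma 2.1, this is the flow on $(u,v)$.

Batcher's network [1] sorts $k$ lines in depth $O(\log^2k)$ and size $O(k\log^2k)$. The networks for edges of the same class use disjoint lines, so they can share layers. □

## 3 Smooth Circuits

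Fix $\sigma>0$. A *smooth comparator* replaces $(a,b)$ by

$$\Big(\sigma\ln\big(e^{a/\sigma}+e^{b/\sigma}\big),\ -\sigma\ln\big(e^{-a/\sigma}+e^{-b/\sigma}\big)\Big).$$

Write $(a,b)=(\mu+h,\mu-h)$. The exact comparator returns $\mu\pm|h|$, and the smooth one returns $\mu\pm g(h)$, where

$$g(h)=\sigma\ln\big(2\cosh(h/\sigma)\big),\qquad |h|\le g(h)\le |h|+\sigma\ln2. \tag{3.1}$$

Both preserve the sum of the two values. The *smoothing* of a circuit is obtained by making all its comparators smooth.

Each smooth comparator can introduce an error of order $\sigma$. We first show that the total error grows only as the square root of the depth.

**Lemma 3.1** *Run a circuit with $n$ lines and depth $D$, and also its smoothing, on the same real input. After every layer, the two values on each line differ by at most $\sigma\sqrt D\,(1+2\ln n)$.*

*Proof.* We first observe that for any exact layer $L$, any convex function $\psi$, and any $x,x'\in\mathbb R^n$,

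$$\sum_i\psi\big(L(x)_i-L(x')_i\big)\ \le\ \sum_i\psi(x_i-x'_i). \tag{3.2}$$

It suffices to check this for one comparator with inputs $\mu\pm h$ and $\mu'\pm h'$. The two differences are $(\mu-\mu')\pm(h-h')$ before the comparator and $(\mu-\mu')\pm(|h|-|h'|)$ after it. Their mean is unchanged and their distance from the mean does not increase, so (3.2) follows by convexity.

Next we express a smooth layer as an average of exact ones. Let $\xi$ have the centered Gumbel distribution $\Pr(\xi\le u)=\exp(-e^{-u-\gamma})$, where $\gamma$ is Euler's constant. Then $\mathbb E\xi=0$, and for $|u|\le1/2$,

$$\ln\mathbb E e^{u\xi}=\ln\Gamma(1-u)-\gamma u=\sum_{k\ge2}\frac{\zeta(k)}{k}u^k\ \le\ \zeta(2)u^2\ \le\ 2u^2. \tag{3.3}$$

Consider a sweep whose carrier starts with $a_0$, meets $a_1,\dots,a_k$, and receives the maximum. Put

$$m_j(a)=\max_{0\le i\le j}a_i,\qquad M_j(a)=\sigma\ln\sum_{i=0}^je^{a_i/\sigma}. \tag{3.4}$$

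The exact sweep leaves $m_k$ on the carrier and $a_j+m_{j-1}-m_j$ on the $j$th other line. The smooth sweep is given by the same formulas with $M_j$ in place of $m_j$.

Let $\xi_0,\dots,\xi_k$ be independent copies of $\xi$. Multiplying distribution functions shows that $\max_{i\le j}(a_i+\sigma\xi_i)$ has the distribution of $M_j(a)+\sigma\xi$, so its expectation is $M_j(a)$. The smooth sweep at $a$ is therefore the expectation of the exact sweep at $(a_i+\sigma\xi_i)_i$. If the carrier receives the minimum, the same holds with $-\xi_i$ in place of $\xi_i$. An idle line is the case $k=0$.

Thus the smoothing $L^\sigma$ of a layer $L$ satisfies $L^\sigma(x)=\mathbb E\,L(x+\sigma\eta)$, where each coordinate of $\eta$ is distributed as $\xi$ or as $-\xi$. For $|t|\le1/(2\sigma)$, Jensen's inequality, (3.2), and (3.3) give

$$\begin{aligned}
\sum_i e^{t(L^\sigma(x)_i-L(x')_i)}
&\le\mathbb E\sum_i e^{t(L(x+\sigma\eta)_i-L(x')_i)}\\
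&\le\mathbb E\sum_i e^{t(x_i-x'_i+\sigma\eta_i)}
\ \le\ e^{2t^2\sigma^2}\sum_i e^{t(x_i-x'_i)}.
\end{aligned}$$

Let $z$ be the difference between the smooth and exact values after at most $D$ layers. By induction, $\sum_i e^{tz_i}\le n\,e^{2Dt^2\sigma^2}$. Taking $t=\pm1/(2\sigma\sqrt D)$ gives $|z_i|\le2\sigma\sqrt D(\ln n+1/2)$. □

The second property says that a smooth circuit is nonlinear only to the extent that its linearization loses Euclidean length. Call a continuously differentiable map $H:\mathbb R^k\to\mathbb R^l$ *tame* if at every point $x$ its Jacobian $J$ satisfies the following conditions.

(i) $J$ is nonnegative, and all its row and column sums are at most 1.

(ii) Whenever $\|\Delta\|_\infty\le\sigma/3$,

$$\|H(x+\Delta)-H(x)-J\Delta\|_1\ \le\ \frac1\sigma\Big(\|\Delta\|_2^2-\|J\Delta\|_2^2\Big).$$

By (i), a tame map does not increase $\ell_1$ or $\ell_\infty$ distances. The constant in (ii) does not deteriorate under composition.

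**Lemma 3.2** *Smooth comparators are tame, as are maps that permute coordinates, discard coordinates, or adjoin constant coordinates. Direct products and compositions of tame maps are tame.*

*Proof.* Consider a smooth comparator at $(\mu+h,\mu-h)$, and let $k=g'(h)=\tanh(h/\sigma)$. Its Jacobian is

$$J=\frac12\begin{pmatrix}1+k&1-k\\1-k&1+k\end{pmatrix},$$

which satisfies (i). If $\Delta=(\nu+\varepsilon,\nu-\varepsilon)$, then $J\Delta=(\nu+k\varepsilon,\nu-k\varepsilon)$. The right side of (ii) is thus $2\varepsilon^2(1-k^2)/\sigma=2\varepsilon^2g''(h)$.

The derivative of $\ln g''$ is at most $2/\sigma$ in absolute value, and $|\varepsilon|\le\sigma/3$. Hence $g''\le e^{2/3}g''(h)\le2g''(h)$ between $h$ and $h+\varepsilon$. By Taylor's theorem, the left side of (ii) is

$$2\,|g(h+\varepsilon)-g(h)-k\varepsilon|\ \le\ 2\varepsilon^2g''(h).$$

For the three kinds of affine maps, (i) is clear, the left side of (ii) is zero, and the right side is nonnegative. For direct products, (i) is again clear and the inequalities (ii) add.

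Finally, let $H=H_2\circ H_1$. Put $y=H_1(x)$, and let $J_1$ and $J_2$ be the Jacobians at $x$ and $y$. The product $J_2J_1$ satisfies (i). Since $H_2$ does not increase $\ell_1$ distances and $\|J_1\Delta\|_\infty\le\sigma/3$,

$$\begin{aligned}
&\|H(x+\Delta)-H(x)-J_2J_1\Delta\|_1\\
&\quad\le\|H_1(x+\Delta)-y-J_1\Delta\|_1+\|H_2(y+J_1\Delta)-H_2(y)-J_2J_1\Delta\|_1\\
&\quad\le\frac1\sigma\Big(\|\Delta\|_2^2-\|J_1\Delta\|_2^2\Big)+\frac1\sigma\Big(\|J_1\Delta\|_2^2-\|J_2J_1\Delta\|_2^2\Big).
\end{aligned}$$

The sum telescopes to give (ii). □

## 4 An Iterative Parallel Algorithm

### 4.1 Overview of the Algorithm

We are given a circuit with $n\ge2$ lines and layers $L_1,\dots,L_D$, together with an input $x_0\in\{0,1\}^n$. Let $N=nD$, and let $x^*\in\{0,1\}^N$ be the list of values after all the layers. Set

$$\sigma=\frac1{\big\lceil4\sqrt{3D}\,(1+2\ln 3N)\big\rceil},\qquad \delta=\frac\sigma{50}.$$

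The algorithm maintains a real guess for all $N$ values at once. We regard the guess as the exact outcome of a modified smooth circuit, in which each value is pulled some fraction of the way toward an endpoint of a fixed interval.

In each round we weaken all the pulls by a factor $1-\delta$ and solve the linearized circuit. The linearization error is then absorbed into new pulls. We will show that this gives back at most half of what was gained. When little pull remains, the guess rounds to $x^*$.

### 4.2 Clamping

We first arrange for the values to stay bounded. After each layer, compare every original line with a fresh line carrying 1, keeping the minimum. Then compare it with a fresh line carrying 0, keeping the maximum. On Boolean values these comparators do nothing. The resulting *clamped circuit* has depth $3D$ and $n(2D+1)\le3N$ lines.

In its smoothing, the two extra comparators apply a fixed function $\kappa$ to each original line. By (3.1), $\kappa$ maps $\mathbb R$ into $[0,1+\sigma\ln2]\subseteq[0,2]$. Let $G_\ell:\mathbb R^n\to\mathbb R^n$ be the smooth layer $L_\ell^\sigma$ followed by $\kappa$ on every coordinate. For $x=(x^{(1)},\dots,x^{(D)})\in\mathbb R^N$, define

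$$G(x)=\big(G_1(x_0),\ G_2(x^{(1)}),\ \dots,\ G_D(x^{(D-1)})\big).$$

The map $G$ takes values in $[0,2]^N$ and is tame by Lemma 3.2. Each block of $G(x)$ depends only on the preceding block of $x$. Thus $G$ has a unique fixed point $x^\sigma$, consisting of the corresponding values in the smoothing of the clamped circuit.

**Lemma 4.1** *If $\|x-G(x)\|_1<1/4$, then rounding each coordinate of $x$ to the nearest integer gives $x^*$.*

*Proof.* Lemma 3.1, applied to the clamped circuit, gives $\|x^\sigma-x^*\|_\infty\le1/4$. The maps $G_\ell$ do not increase $\ell_\infty$ distances. So the $\ell_\infty$ distance between the $\ell$th blocks of $x$ and $x^\sigma$ exceeds that between the preceding blocks by at most $\|x^{(\ell)}-G(x)^{(\ell)}\|_\infty$. Summing over $\ell$,

$$\|x-x^\sigma\|_\infty\le\|x-G(x)\|_1<1/4.$$

Therefore $\|x-x^*\|_\infty<1/2$. □

### 4.3 Reducing the Pull

For $a\in[-2,4]$ and $y\in[-1,3]$, define the *pull*

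$$\omega(a,y)=\begin{cases}(a-y)/(4-y),&a\ge y,\\ (y-a)/(y+2),&a\le y.\end{cases}$$

This is the unique $w\in[0,1]$ such that $a=(1-w)y+wt$ for some $t\in\{-2,4\}$.

The function $\omega$ is 1-Lipschitz in each argument. Indeed, for $a\ge y$ its partial derivatives have absolute values $1/(4-y)$ and $(4-a)/(4-y)^2$, both at most 1. The other case is symmetric, and the two formulas agree at $a=y$.

For $x\in[-2,4]^N$, define the *total pull*

$$\Phi(x)=\sum_{i=1}^N\omega\big(x_i,G(x)_i\big).$$

Since $G(x)\in[0,2]^N$, we have

$$\Phi(x)\le N,\qquad \|x-G(x)\|_1\le4\Phi(x). \tag{4.1}$$

Since $G$ does not increase $\ell_1$ distances, we also have

$$|\Phi(x)-\Phi(x')|\le2\|x-x'\|_1. \tag{4.2}$$

**Lemma 4.2** *Let $x\in[-2,4]^N$, let $y=G(x)$, and let $J$ be the Jacobian of $G$ at $x$. Put $v_i=(1-\delta)\,\omega(x_i,y_i)$. The linear system*

$$\Delta_i=(1-v_i)(J\Delta)_i+\delta\,(y_i-x_i),\qquad 1\le i\le N, \tag{4.3}$$

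*has a unique solution $\Delta$. It satisfies $x+\Delta\in[-2,4]^N$ and*

$$\Phi(x+\Delta)\le(1-\delta/2)\,\Phi(x).$$

*Proof.* The system determines each block of $\Delta$ from the preceding one, so it has a unique solution.

Write $x_i=(1-w_i)y_i+w_it_i$, where $w_i=\omega(x_i,y_i)$ and $t_i\in\{-2,4\}$. Then $y_i-x_i=w_i(y_i-t_i)$, so (4.3) becomes

$$\Delta_i=(1-v_i)(J\Delta)_i+v_i\theta_i,\qquad \theta_i=\frac{\delta}{1-\delta}(y_i-t_i). \tag{4.4}$$

Here $|\theta_i|\le4\delta/(1-\delta)\le5\delta$. Thus $\Delta_i$ is a convex combination of $(J\Delta)_i$ and a number of absolute value at most $5\delta$. We use this in two ways.

First, $J$ is nonnegative with row sums at most 1, so induction on the blocks gives

$$\|\Delta\|_\infty\le5\delta\le\sigma/3.$$

Second, convexity of the square gives $\Delta_i^2\le(J\Delta)_i^2+25\delta^2w_i$. Summing over $i$,

$$\|\Delta\|_2^2-\|J\Delta\|_2^2\le25\delta^2\,\Phi(x).$$

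Let $z=y+J\Delta$. Since $G$ is tame and $\sigma=50\delta$, these two bounds imply

$$\|G(x+\Delta)-z\|_1\le\frac{25\delta^2}{\sigma}\Phi(x)=\frac\delta2\,\Phi(x). \tag{4.5}$$

We have $z\in[-1,3]^N$, because $\|J\Delta\|_\infty\le5\delta\le1$. Adding $x_i$ to both sides of (4.4) and using $v_i\theta_i=(w_i-v_i)(y_i-t_i)$, we obtain

$$x_i+\Delta_i=(1-v_i)z_i+v_it_i.$$

Hence $x_i+\Delta_i\in[-2,4]$ and $\omega(x_i+\Delta_i,z_i)=v_i$. By the Lipschitz property of $\omega$ and (4.5),

$$\Phi(x+\Delta)\ \le\ \sum_iv_i+\|G(x+\Delta)-z\|_1\ \le\ (1-\delta)\Phi(x)+\frac\delta2\Phi(x).\qquad □$$

### 4.4 An Algorithm

Start with $x=0$ and perform

$$R=\big\lceil(2/\delta)\ln 64N\big\rceil=O\big(\sqrt D\log^2N\big)$$

rounds. In each round, replace $x$ by a point of $[-2,4]^N$ that has $O(\log N)$-bit coordinates and lies within $\ell_1$ distance $\delta/256$ of $x+\Delta$, where $\Delta$ solves (4.3). At the end, round $x$ to the nearest integers.

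By Lemma 4.2 and (4.2), a round replaces $\Phi$ by at most $(1-\delta/2)\Phi+\delta/128$. After $R$ rounds,

$$\Phi\le N(1-\delta/2)^R+\frac1{64}\le\frac1{32}.$$

Then $\|x-G(x)\|_1\le1/8$ by (4.1), and the output is $x^*$ by Lemma 4.1.

It remains to see that a round takes polylogarithmic time. Write (4.3) as $\Delta=A\Delta+b$. We have $A^D=0$, so

$$\Delta=\sum_{j<D}A^jb=\prod_{0\le k\le\log_2D}\big(I+A^{2^k}\big)\,b.$$

This takes $O(\log 2D)$ matrix products. Since $\|A\|_\infty\le1$, perturbing $A$ by $\varepsilon\le1/D$ in this norm changes each power $A^j$ with $j<D$ by $O(D\varepsilon)$. It therefore suffices to compute the entries of $A$ and $b$ to inverse polynomial accuracy.

These entries are formed from $\omega$, $\kappa$, $\kappa'$, the quantities $M_j$ of (3.4), and their derivatives

$$\frac{\partial M_j}{\partial a_i}=\frac{e^{a_i/\sigma}}{\sum_{k\le j}e^{a_k/\sigma}},\qquad i\le j,$$

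with signs reversed for sweeps whose carrier receives the minimum. All these functions have polynomially bounded Lipschitz constants. After its largest term is factored out, each sum of exponentials lies in $[1,n]$. The entries can thus all be approximated simultaneously, using maxima, sums, and elementary functions of $O(\log N)$-bit numbers. This takes polylogarithmic time.

We have proved

**Theorem 4.3** *A comparator circuit with $n$ lines and depth $D$ can be evaluated deterministically in time $\sqrt D\,\log^{O(1)}(nD)$ with $(nD)^{O(1)}$ processors.*

## 5 Consequences

### 5.1 Circuits of Arbitrary Depth

Consider a circuit of size $s$ with a Boolean input, and discard the lines that meet no comparator. The comparators divide each line into *segments*, numbered $0,1,\dots$ from the input. There are at most $4s$ segments in all.

For an assignment $u$ of bits to the segments, define an assignment $F(u)$ as follows. Segment 0 of each line receives its input bit. The two segments leaving a comparator receive the result of applying it to the values of $u$ on the two segments entering it.

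The map $F$ is monotone and does not increase Hamming distance. Its unique fixed point is the correct assignment. If $u\le F(u)$, call a segment *faulty* when $u$ is 0 and $F(u)$ is 1 there.

**Lemma 5.1** *For $1\le T\le s$, an assignment $u\le F(u)$ with at most $4s/T$ faulty segments can be found in time $\tilde O(\sqrt T)$.*

*Proof.* Let $u^0=0$ and $u^{j+1}=F(u^j)$. By monotonicity, $u^j\le u^{j+1}$. The distances $\|u^{j+1}-u^j\|_1$ are nonincreasing and sum to at most $4s$. Hence $u^T$ has at most $4s/T$ faulty segments.

We compute $u^T$ with a new comparator circuit of depth $T$. Its lines are pairs $(i,k)$, where $i$ is an original line and $-s\le k\le T$. Line $(i,k)$ starts with the input bit of $i$ if $k\ge1$, and with 0 otherwise. For each original comparator, entered by segment $p$ of line $i$ and segment $p'$ of line $i'$, layer $j+1$ applies that comparator to lines $(i,j-p)$ and $(i',j-p')$.

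Each segment enters at most one comparator, so the comparators of a layer are disjoint. By induction, after $j$ layers, line $(i,j-p)$ carries the value of $u^j$ on segment $p$ of line $i$. Now apply Theorem 4.3. □

**Lemma 5.2** *Given $u\le F(u)$ with a faulty segment, we can find $u'\le F(u')$ with one fewer faulty segment in time $\tilde O(1)$.*

*Proof.* Suppose that a segment has value 0 under $u$ and enters a comparator. Raising it to 1 increases $F(u)$ on exactly one segment, which we call its *successor*. This is the maximum output if the other input is 0, and the minimum output otherwise. On the successor $F(u)$ is 0, so $u$ is also 0.

Start at a faulty segment and follow successors to the end of the circuit. The path can be found by pointer jumping. Let $u'$ be obtained by raising all its segments to 1.

The path meets each comparator at most once. Thus $F(u')$ exceeds $F(u)$ exactly on the segments of the path other than the first. It follows that $F(u')-u'$ agrees with $F(u)-u$ except on the first segment, where it is now 0. □

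Apply Lemma 5.1 with $T=\lceil s^{2/3}\rceil$, and then apply Lemma 5.2 at most $4s^{1/3}$ times. This gives

**Theorem 5.3** *A comparator circuit of size $s$ can be evaluated deterministically in time $\tilde O(s^{1/3})$ with polynomially many processors.*

Uniform Boolean circuits of at least logarithmic depth can be simulated in space proportional to their depth [3]. Comparator circuits can therefore also be evaluated in space $\tilde O(\min\{\sqrt D,s^{1/3}\})$. For general Boolean circuits of size $s$, Williams [16] obtains space $\tilde O(\sqrt s)$.

### 5.2 Deferred Acceptance

Consider a stable marriage instance with strict preferences and $m$ acceptable pairs. In each round of deferred acceptance [8], every man who is not currently held proposes to the next woman on his list, if there is one. Every woman then keeps the best proposal she has received and rejects the others. The process ends within $m$ rounds at the man-optimal stable matching.

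**Theorem 5.4** *For $1\le T\le m$, the state of deferred acceptance after $T$ rounds can be computed deterministically in time $\tilde O(\sqrt T)$ with polynomially many processors.*

*Proof.* Let $P_j(u,p)$ be 1 if man $u$ has proposed to his $p$th choice within the first $j$ rounds, and 0 otherwise. We have $P_j(u,1)=1$ for $j\ge1$, and $P_1(u,p)=0$ for $p>1$. Moreover, $P_{j+1}(u,p+1)=1$ exactly when $P_j(u,p)=1$ and the woman concerned has received a better proposal within the first $j$ rounds.

Use lines $(u,k)$ for $-m\le k\le T$, starting with 1 if $k\ge0$ and with 0 otherwise. We maintain the invariant that just before layer $j$, line $(u,j-p)$ carries $P_j(u,p)$.

In layer $j$, each woman takes a fresh carrier with value 0 and sweeps it across the lines corresponding to her acceptable pairs, best first. The carrier receives the maximum. This erases the first 1 it meets and leaves the other lines unchanged. The ones that remain are exactly the rejected proposals, so the invariant holds for $j+1$.

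The sweeps of different women are disjoint, so the circuit has depth at most $T$. Theorem 4.3 gives $P_T$, from which each woman's best proposal is found directly. □

For $T=m$, this recovers the time bound of [7]. If the process ends after $T$ rounds, then trying $1,2,4,\dots$ rounds in turn finds the man-optimal stable matching in time $\tilde O(\sqrt T)$.

### 5.3 Lexicographic Flows

Applying Theorems 4.3 and 5.3 to the circuit of Lemma 2.2, we obtain

**Theorem 5.5** *Consider a lexicographic flow problem with $m$ edges, $r$ priority classes, integer capacities at most $C$, and no lower bounds. If edges sharing a node have different priorities, then the lexicographically maximum flow can be found deterministically in time*

$$\tilde O\big(\min\{\sqrt r,\ (mC)^{1/3}\}\big)$$

*with $(mC)^{O(1)}$ processors.*

**Corollary 5.6** *The lexicographically first maximal matching of any graph with $m$ linearly ordered edges can be found deterministically in time $\tilde O(m^{1/3})$ with polynomially many processors.*

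*Proof.* Make a producer $u$ and a consumer $u'$ of capacity 1 for each nonisolated vertex. Replace each edge $\{u,v\}$ by the two edges $(u,v')$ and $(v,u')$. Give these a common priority, higher for earlier edges. The instance is strict. By induction on the order, the procedure of Lemma 2.1 uses both copies of an edge if it belongs to the lexicographically first maximal matching, and neither copy otherwise. Apply Theorem 5.5. □
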